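\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Pse}{\mathbf{P}^{\mathrm{se}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Perplexity Controls Stability: Symmetric Entropic Affinities Are Lipschitz Uniformly in Sample Size and Dimension}
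\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbor embeddings, spectral methods and attention layers turn a point cloud into a weighted graph, and moving a few points can disturb much of that graph. We prove a uniform stability theorem for the symmetric entropic affinity (SEA) of Van Assel, Vayer, Flamary and Courty, with squared Euclidean cost and self-loops. At perplexity $\xi$, the map from the data to its $n$ neighborhood distributions is Lipschitz with constant at most $9+4\log\xi$, from the Frobenius norm to the $\ell_2$ sum of $1$-Wasserstein distances. This holds for every point cloud, whatever its size, dimension or scale. We then consider all rules that reach perplexity $\xi$ at a cost within a constant factor of that of SEA, in unrestricted dimension. Every such rule has constant $\Omega(\sqrt{\log\xi})$, and if it computes each row separately, its constant grows polynomially along a sequence of sample sizes. Uniform stability therefore requires coupling the rows. As consequences, we obtain a bound under heteroscedastic Gaussian noise with no assumption on the signal, and an unmasked self-attention layer with tied weights that stays local and has a global Lipschitz constant independent of the sequence length. At fixed perplexity, the flow of this layer forms clusters on a time scale $O(n^2\log^2n)$. We also give a dual algorithm for SEA whose rate depends only logarithmically on the spread of the data.
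\end{abstract}

\section{Introduction}

An affinity matrix assigns to each sample a probability distribution over its neighbors. Later steps of a method embed, cluster or average the data through these distributions, so one would like them to have two properties. They should be \emph{local}, giving each point a prescribed number of close neighbors whatever the density around it. They should also be \emph{stable}, moving little when the data move little. These requirements pull in opposite directions. A nearest-neighbor graph is local but discontinuous. A wide kernel is smooth, but it averages over a number of points proportional to the sample size. We ask whether both properties can hold with constants that do not deteriorate on large, high-dimensional datasets.

\textbf{Entropic Affinities and their Symmetric Version.}
Entropic affinities (EAs), the input of SNE and t-SNE \cite{hinton,tsne}, tune one bandwidth per point to reach a given perplexity $\xi$. Van Assel et al.\ \cite{snekhorn} recast them as a transport problem with an entropy constraint on every row, and obtained symmetric entropic affinities (SEAs) by also imposing symmetry. Their case for SEA rests on robustness to heterogeneous noise and density, which they support by experiments. A proof faces an immediate difficulty. The $n$ bandwidths are coupled dual variables, which may differ by many orders of magnitude or vanish, whereas the usual perturbation bounds for kernels and entropic transport degrade as the bandwidth decreases \cite{divol,reddy}.

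\textbf{Stability of Attention.}
The same question arises for transformers, which \cite{snekhorn} suggests as an application of SEA. Dot-product attention is not globally Lipschitz, and the $L_2$ attention of Kim et al.\ \cite{kim} comes with a bound $O(\sqrt n\log n)$ in Frobenius norm. On a ball, bounds for softmax attention that are free of $n$ must in general be exponential in the squared radius \cite{castin}. Normalizing the tokens gives bounds free of $n$, also for Sinkhorn attention \cite{pethick}. With bounded scores, however, every weight is $O(1/n)$ and locality is lost \cite{velickovic}.

\textbf{Contributions.}
We show that locality and uniform stability are compatible. For squared Euclidean costs with self-loops, the neighborhoods of SEA are $(9+4\log\xi)$-Lipschitz in the sense of \eqref{eq:lip} below (Section~\ref{sec:upper}). Section~\ref{sec:lower} treats all rules of comparable cost, in unrestricted dimension. None has a constant of smaller order than $\sqrt{\log\xi}$, and none that works row by row has a constant independent of $n$. This gives a reason to prefer SEA to every such row-wise construction. Section~\ref{sec:algo} gives an algorithm with an explicit rate, and Section~\ref{sec:attention} applies the results to tied self-attention. All proofs are in Appendix~\ref{sec:proofs}.

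\textbf{Notations.}
A cloud $\X\in\R^{n\times p}$ has rows $x_1,\dots,x_n$, which need not be distinct. We write $|\cdot|$ for the Euclidean norm, $\D=(d_{ij})$ with $d_{ij}=|x_i-x_j|$, and $\C=(d_{ij}^2)$. The perplexity is a real number $1<\xi<n$, and $k=\lceil\xi\rceil$. The entropy of a probability vector is $\Ent(q)=-\sum_jq_j\log q_j$, which is one less than in \cite{snekhorn}. $W_1$ is the $1$-Wasserstein distance and $\odot$ the entrywise product. For $u\in\R^n$ we set $\bar u_{ij}=(u_i+u_j)/2$, and for a matrix $\|\mathbf M\|_{1,2}^2=\sum_i(\sum_j|M_{ij}|)^2$. Finally, $\kl(s|t)=s\log(s/t)-s+t$ and $\KL(u|v)=\sum_l\kl(u_l|v_l)$.

\section{Entropic Affinities, Neighborhoods and Stability}

\textbf{Symmetric Entropic Affinities.}
Let $\mathcal P_\xi$ be the set of symmetric nonnegative matrices whose rows sum to one and have entropy at least $\log\xi$. Following \cite{snekhorn}, $\Pse(\X)$ denotes a solution of
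\begin{equation}\label{eq:sea}\tag{SEA}
V(\X)=\min_{\Pb\in\mathcal P_\xi}\ \langle\Pb,\C\rangle .
\end{equation}
Diagonal entries are allowed. Dropping symmetry gives the EA, whose cost is thus at most $V(\X)$.

\textbf{Neighborhoods.}
An \emph{affinity rule} $\Rb$ assigns a row-stochastic matrix $\Rb(\X)$ to every cloud of more than $\xi$ points. The \emph{neighborhood} of point $i$ is the measure $\nu_i(\X)=\sum_jR_{ij}(\X)\,\delta_{x_j}$. We let $\Lip_n(\Rb)$ be the smallest $L$ such that, for all $p$ and all $\X,\Y\in\R^{n\times p}$,
\begin{equation}\label{eq:lip}\tag{Stability}
\Big(\sum_{i=1}^nW_1\big(\nu_i(\X),\nu_i(\Y)\big)^2\Big)^{1/2}\le L\,\|\X-\Y\|_F ,
\end{equation}
and we put $\Lip(\Rb)=\sup_n\Lip_n(\Rb)$. By Kantorovich duality, this controls the local averages of all Lipschitz features, and in particular the map $\X\mapsto\Rb(\X)\X$. Distances have to enter the left-hand side: the entries of a nonconstant scale-invariant rule cannot be Lipschitz, as one sees by shrinking the data. When points repeat, \eqref{eq:sea} may have several solutions, but they share the same neighborhoods (Lemma~\ref{lem:kkt}).

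\textbf{Efficient and Row-Wise Rules.}
Uniform weights are stable but are not local. To exclude such rules, for $K\ge1$ we call $\Rb$ \emph{$K$-efficient} if, for every $\X$,
\begin{equation}\label{eq:eff}\tag{Efficiency}
\Ent(\Rb_{i:}(\X))\ge\log\xi\ \text{ for all }i,\qquad\langle\Rb(\X),\C\rangle\le K\,V(\X).
\end{equation}
We call $\Rb$ \emph{row-wise} if $R_{ij}$ is a function of $d_{ij}$ and of the multiset $\{d_{i1},\dots,d_{in}\}$. This function is arbitrary. It may encode any kernel, any choice of bandwidth from the row, and any truncation that treats ties equally. EA is row-wise and $1$-efficient. SEA is $1$-efficient.

\section{Stability of Symmetric Entropic Affinities}

\subsection{A Bound that Depends Only on the Perplexity}\label{sec:upper}

\begin{theorem}[Uniform stability]\label{thm:main}
Let $1<\xi<n$.
\begin{enumerate}
\item[(a)] $\Lip_n(\Pse)\le9+4\log\xi$.
\item[(b)] Let $\X\in\R^{n\times p}$ and $\Y\in\R^{n\times q}$ have distance matrices $\D$ and $\D'$. If $\eps\in\R^n_+$ satisfies $|d_{ij}-d'_{ij}|\le\eps_i+\eps_j$ for all $i,j$, then
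\[
\big\|\D\odot\big(\Pse(\X)-\Pse(\Y)\big)\big\|_{1,2}\le(18+7\log\xi)\,|\eps| .
\]
\end{enumerate}
\end{theorem}

For example, replacing a fraction $\alpha$ of the points arbitrarily, within a domain of diameter one, moves the neighborhoods by at most $(9+4\log\xi)\sqrt\alpha$ in root mean square.

The proof does not estimate how the bandwidths move. If $\gamma_i$ is the bandwidth of point $i$, the presence of self-loops forces
\[
d_{ij}^2\le\bar\gamma_{ij}\log(1/P^{\mathrm{se}}_{ij})
\]
on every edge of positive weight. The bandwidth $\bar\gamma_{ij}$ also measures the curvature of the Lagrangian along that edge. The sensitivity of an edge is therefore bounded by its contribution to the entropy, and the bandwidths cancel. Symmetry lets us charge this contribution to either endpoint. A row with positive bandwidth has entropy exactly $\log\xi$. Rows with zero bandwidth need a separate argument, which uses Euclidean geometry (Lemma~\ref{lem:edge}).

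\textbf{Heteroscedastic Noise.}
Part (b) does not require the two clouds to be close as sets of vectors. It therefore applies to high-dimensional noise, which can be large while changing distances in a predictable way.

\begin{corollary}\label{cor:noise}
Let $\X\in\R^{n\times p}$ and $\sigma_1,\dots,\sigma_n>0$ be arbitrary, and let $y_i=x_i+\sigma_ig_i$ with independent $g_i\sim\mathcal N(0,\mathbf I_p/p)$. Let $\Pb^\circ$ minimize $\langle\Pb,\C\rangle-2\sum_i\sigma_i^2P_{ii}$ over $\mathcal P_\xi$, where $\C$ is the cost of the clean data. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\frac{\sum_i\sigma_i^2\,\operatorname{TV}\big(\Pse_{i:}(\Y),\Pb^\circ_{i:}\big)^2}{\sum_i\sigma_i^2}
\le\frac{(18+7\log\xi)^2\big(1+\sqrt{2\log(n^2/\delta)}\big)^2}{p}.
\]
\end{corollary}

At fixed perplexity and for $p\gg\log n$, noise of any strength thus acts, in this weighted average, as a discount on self-loops. The off-diagonal costs remain the clean ones. The matrix $\Pb^\circ$ is in general different from the clean affinity, since the discount changes the bandwidths. The noise results of \cite{landa,landacheng} concern a single bandwidth and a zero diagonal.

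\subsection{Lower Bounds}\label{sec:lower}

For large $\xi$, the constant in Theorem~\ref{thm:main}(a) is asymptotically within a factor two of the truth.

\begin{proposition}\label{prop:sharp}
$\Lip(\Pse)\ge1+2\log\xi$, already for clouds on the line.
\end{proposition}

No other efficient rule, however it couples its rows, removes the dependence on the perplexity.

\begin{theorem}[All rules]\label{thm:all}
Every $K$-efficient rule satisfies
\[
\Lip(\Rb)\ge\frac1{225\sqrt K}\left\lfloor\frac{\log\xi}{\log(180\sqrt K)}\right\rfloor^{1/2}.
\]
\end{theorem}

For row-wise rules, the sample size takes over from the perplexity.

\begin{theorem}[Row-wise rules]\label{thm:row}
Let $\xi\ge2$ and $K\ge1$. Take integers $B\ge\xi$ and $T\ge2$ with $KT(2/3)^{T-1}\le1/8$, and let $n=B^T$. If $\Rb$ is row-wise and satisfies \eqref{eq:eff} on clouds of $n$ points, then
\[
\Lip_n(\Rb)\ge\frac{\log\xi}{8T\log n}\;n^{1/(2T)} .
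\]
In a suitable dimension, the same lower bound holds for the Lipschitz constant of $\X\mapsto\Rb(\X)\X$.
\end{theorem}

One can take $T=O(\log2K)$. The obstruction is hubness \cite{hubs}. From its own distances, a point cannot tell whether its neighbors are also the neighbors of a much larger group. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Lipschitz constants over all dimensions. Here $c_K>0$ depends only on $K$.}\label{tab}
\begin{tabular}{ll}
\toprule
Rule & Constant in \eqref{eq:lip}\\
\midrule
Row-wise and $K$-efficient, $\xi\ge2$ & at least $n^{c_K}$ for infinitely many $n$\\
Any $K$-efficient rule & at least $c_K\sqrt{\log\xi}$ for large $\xi$ (supremum over $n$)\\
$\Pse$ & between $1+2\log\xi$ and $9+4\log\xi$ (supremum over $n$)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:sym}
Symmetrizing afterwards, as t-SNE does, does not restore stability. For $\mathbf W=(\Rb+\Rb^\top)/2$, the Laplacian map $\X\mapsto(\sum_jW_{ij}(x_j-x_i))_i$ has Lipschitz constant at least half the bound of Theorem~\ref{thm:row} (Appendix~\ref{app:row}).
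\end{remark}

\subsection{Numerical Optimization}\label{sec:algo}

Dual ascent and Bregman projections are proposed in \cite{snekhorn,otari} without a rate. The inequality between lengths and bandwidths also yields one. For $z=(\gamma,a)\in(0,\infty)^{2n}$, define
\[
L_{ij}=\frac{C_{ij}+\bar a_{ij}}{\bar\gamma_{ij}},\qquad P_{ij}(z)=e^{-L_{ij}},\qquad s_i=\sum_jP_{ij}(z),\qquad E_i=\sum_jP_{ij}(z)(1+L_{ij}).
\]
This is the parametrization of \cite{snekhorn}, with $a=-\bm\lambda$. Put $N=1+\log n$, $h=1+\log\xi$ and $\eta=1/(14N^2)$. Start from $\gamma=a=\theta\bm1$ and repeat two operations.
\begin{enumerate}
\item \emph{Cap.} For $i=1,\dots,n$ in turn, if $s_i>2$, increase $a_i$ until $s_i=2$.
\item \emph{Step.} For all $i$ at once, set $a_i\leftarrow a_ie^{\eta(s_i-1)}$ and $\gamma_i\leftarrow\gamma_ie^{\eta(h-E_i)}$.
\end{enumerate}
Given $\C$, a round takes $O(n^2)$ operations and the solution of at most $n$ monotone scalar equations.

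\begin{theorem}\label{thm:algo}
Let $n\ge3$, let $\Gamma=\sum_i\gamma_i^\star$ for optimal dual variables of \eqref{eq:sea}, and suppose $0<\theta\le\Gamma/n^2$. After $t\ge1$ rounds and a final cap, in exact arithmetic,
\[
\big\|\D\odot(\Pb(z)-\Pse)\big\|_{1,2}^2\le\frac{660\,N^3h\,\big(2+\log(h\Gamma/\theta)\big)}{t}\;\Gamma .
\]
\end{theorem}

To choose $\theta$, let $r(\X)$ be the smallest $r$ such that every closed ball of radius $r$ around a data point contains at least $k$ points, counted with multiplicity. Set
\begin{equation}\label{eq:m}
m=\frac{\Delta}{2\log(en/\Delta)},\qquad\Delta=\log\frac{\xi}{k-1}.
\end{equation}
If $r(\X)=0$, averaging over identical points solves \eqref{eq:sea}. Otherwise $\theta=m\,r(\X)^2/(hn^2)$ is admissible, and for fixed $\xi$ the logarithm in the theorem is $O(\log(n\max_{ij}d_{ij}/r(\X)))$ (Appendix~\ref{app:algo}). A polylogarithmic number of rounds thus brings the mean squared error below any fixed fraction of the mean bandwidth $\Gamma/n$.

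\section{Attention with Symmetric Entropic Affinities}\label{sec:attention}

\textbf{A Uniformly Lipschitz Layer.}
For doubly stochastic $\Pb$, one has $\langle\Pb,\C\rangle=2\|\X\|_F^2-2\langle\Pb,\X\X^\top\rangle$. Hence $\Pse$ maximizes the total dot-product score over $\mathcal P_\xi$, and
\begin{equation}\tag{SEA-Attention}
\mathcal A(\X)=\Pse(\X)\,\X
\end{equation}
is an unmasked self-attention layer in which the perplexity replaces the temperature.

\begin{corollary}\label{cor:att}
The map $\mathcal A$ is $(9+4\log\xi)$-Lipschitz on $\R^{n\times p}$ in Frobenius norm, and it is the gradient of $\frac12\|\X\|_F^2-\frac14V(\X)$. For $0\le\alpha<1$, the residual layer $\X\mapsto\X+\alpha\mathcal A(\X)$ is a bijection with a $(1-\alpha)^{-1}$-Lipschitz inverse.
\end{corollary}

A head $\X\mapsto\mathcal A(\X\mathbf W)\mathbf W'$ has constant at most $(9+4\log\xi)\|\mathbf W\|_{\mathrm{op}}\|\mathbf W'\|_{\mathrm{op}}$. As in \cite{kim}, queries and keys are tied and the values factor through them.

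\textbf{Deep Limit.}
A stack of small residual steps is modeled by
\begin{equation}\label{eq:flow}\tag{Flow}
\dot\X=\mathcal A(\X)-\X .
\end{equation}

\begin{theorem}\label{thm:flow}
For every initial cloud, \eqref{eq:flow} has a unique global solution. It converges to a cloud $\X_\infty$ in which every point occurs at least $k$ times, and, with $m$ from \eqref{eq:m},
\[
\|\X(t)-\X_\infty\|_F\le\frac{4n^{3/2}\,r(\X(0))}{m}\exp\Big(-\frac{m^2t}{4n^2}\Big).
\]
For a centered regular $n$-gon, $\X(t)=e^{-\omega t}\X(0)$ with $\omega\le4\pi^2k^2/n^2$.
\end{theorem}

At fixed $\xi$, the time scale is $O(n^2\log^2n)$, and the polygon shows that the exponent $2$ cannot be lowered. Taking $t=0$ shows that tokens initially more than $8n^{3/2}r(\X(0))/m$ apart have different limits. Well-separated groups of at least $k$ tokens therefore never merge.

\textbf{Related work.}
Sander et al.\ \cite{sinkformers} introduced doubly stochastic attention and identified its gradient structure at a fixed temperature. Softmax attention on the sphere has clustered states that last for exponentially long times before collapsing \cite{metastable}. Here the clusters are true equilibria, approached at a polynomial rate. Logarithmic bounds on the sensitivity of Gibbs weights appear in \cite{kim}, and related logarithmic losses are familiar from Lipschitz partitions of unity \cite{leenaor}. In those bounds the logarithm involves the number of points or a doubling constant. Theorem~\ref{thm:main} replaces it by a parameter chosen by the user, while all points and all bandwidths move together.

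\section{Conclusion}

For squared Euclidean costs with self-loops, the perplexity alone bounds the sensitivity of symmetric entropic affinities. No efficient row-wise rule has such a bound, and every efficient rule pays at least order $\sqrt{\log\xi}$.

We do not know whether some efficient rule attains the order $\sqrt{\log\xi}$. Our upper bounds are $\ell_2$ averages over the rows, and they concern the affinity and not the minimizers of a subsequent embedding problem. Their proof uses self-loops and symmetry, so it does not cover zero-diagonal affinities or causal attention.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\Lambda=2+\log\xi$ and $h=1+\log\xi$. Taylor's formula gives, for $s\ge0$ and $t>0$,
\begin{equation}\label{eq:kl}
\kl(s|t)\ge\frac{(s-t)^2}{2\max(s,t)} .
\end{equation}

\subsection{Optimality Conditions}

The exponential formula below is from \cite{snekhorn}. We need a version that allows repeated points and any number of vanishing bandwidths.

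\begin{lemma}\label{lem:kkt}
Problem \eqref{eq:sea} has optimal dual variables $\gamma,a$, and they are nonnegative. Every solution $\Pb$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\bar\gamma_{ij}>0$, then $P_{ij}=\exp(-(C_{ij}+\bar a_{ij})/\bar\gamma_{ij})$. If $\bar\gamma_{ij}=0$ and $d_{ij}>0$, then $P_{ij}=0$.
\item[(ii)] If $\gamma_i>0$, then $\Ent(\Pb_{i:})=\log\xi$.
\item[(iii)] For all $\Qb\in\mathcal P_\xi$, $\ \langle\C,\Qb-\Pb\rangle\ge\sum_{ij:\,\bar\gamma_{ij}>0}\bar\gamma_{ij}\kl(Q_{ij}|P_{ij})$.
\end{enumerate}
Wherever $d_{ij}>0$, the entry $P_{ij}$ is unique and continuous in $\X$. The neighborhoods are unique.
\end{lemma}

\begin{proof}
Write the entropy constraints as $\sum_jQ_{ij}(1-\log Q_{ij})\ge h$. On the cone of symmetric nonnegative matrices, the Lagrangian is
\begin{equation}\label{eq:lag}
\mathcal L(\Qb;\gamma,a)=\sum_{ij}\Big[(C_{ij}+\bar a_{ij})Q_{ij}-\bar\gamma_{ij}Q_{ij}(1-\log Q_{ij})\Big]+\sum_i(h\gamma_i-a_i).
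\end{equation}
The uniform matrix is a Slater point because $\xi<n$. So there are optimal $\gamma\ge0$ and $a\in\R^n$, every solution $\Pb$ minimizes $\mathcal L$ on the cone with value $V$, and (ii) holds by complementary slackness.

Each bracket is minimized separately over $[0,\infty)$. If $\bar\gamma_{ij}>0$, this gives the formula in (i), and the bracket equals $\bar\gamma_{ij}\kl(Q_{ij}|P_{ij})-\bar\gamma_{ij}P_{ij}$. If $\bar\gamma_{ij}=0$, it gives $C_{ij}+\bar a_{ij}\ge0$ and $(C_{ij}+\bar a_{ij})P_{ij}=0$. Take $j=i$. In the first case $e^{-a_i/\gamma_i}=P_{ii}\le1$, so $a_i\ge0$ in both cases. This completes (i). Item (iii) follows from $\langle\C,\Qb\rangle\ge\mathcal L(\Qb;\gamma,a)$.

By (i), the entries with $d_{ij}>0$ are the same for all solutions. They determine $\nu_i$, whose remaining mass sits at $x_i$. The set $\mathcal P_\xi$ is compact and does not depend on $\X$, so limits of solutions are solutions. Continuity follows from uniqueness.
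\end{proof}

In particular,
\begin{equation}\label{eq:key}
\bar\gamma_{ij}\ge\frac{d_{ij}^2}{\log(1/P_{ij})}>0\qquad\text{whenever }d_{ij}>0\text{ and }P_{ij}>0 .
\end{equation}

\subsection{Rows with Zero Bandwidth}

\begin{lemma}\label{lem:edge}
For every solution $\Pb$ and every $i$, $\ \sum_{j:\,d_{ij}>0}P_{ij}\log(1/P_{ij})\le\Lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kkt}(ii) we may assume $\gamma_i=0$. By (i), only indices in $S=\{j:\gamma_j>0\}$ contribute, so assume $S\neq\emptyset$. For $j,l\in S$, put $\ell_j=\log(1/P_{ij})$ and $L_{jl}=\log(1/P_{jl})$. Then $\gamma_j\ell_j=2C_{ij}+a_i+a_j$ and $(\gamma_j+\gamma_l)L_{jl}=2C_{jl}+a_j+a_l$. Expanding $C_{jl}$ around $x_i$ gives
\begin{equation}\label{eq:gram}
(\gamma_j+\gamma_l)L_{jl}=\gamma_j\ell_j+\gamma_l\ell_l-2a_i-4\langle x_j-x_i,x_l-x_i\rangle .
\end{equation}
The function $g(t)=(t+2)e^{-t}$ is convex on $[0,\infty)$ and has $g'<0$ there. Let $w_l=-g'(\ell_l)$ and $c_l=w_l/\gamma_l>0$. Multiply \eqref{eq:gram} by $c_jc_l$ and sum over $S\times S$. The last two terms give a nonpositive contribution, so by symmetry
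\[
2\sum_{j\in S}c_j\sum_{l\in S}w_lL_{jl}\le2\sum_{j\in S}c_j\sum_{l\in S}w_l\ell_l .
\]
Hence some $j\in S$ has $\sum_lw_l(L_{jl}-\ell_l)\le0$. Convexity gives $g(L_{jl})\ge g(\ell_l)-w_l(L_{jl}-\ell_l)$. Therefore
\[
\sum_{l\in S}\ell_le^{-\ell_l}\le\sum_{l\in S}g(\ell_l)\le\sum_{l\in S}g(L_{jl})\le\Ent(\Pb_{j:})+2=\Lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:speed}
Let $\X(t)$ be a continuous path of clouds with $|d_{ij}(t)-d_{ij}(s)|\le|t-s|(\eps_i+\eps_j)$ for all $s,t$, and let $\Pb(t)=\Pse(\X(t))$. If the set $\{(i,j):d_{ij}(t)>0\}$ is constant for $t$ near $s$, then
\[
\limsup_{t\to s}\frac{\|\D(s)\odot(\Pb(t)-\Pb(s))\|_{1,2}}{|t-s|}\le4\Lambda|\eps| .
\]
\end{lemma}

\begin{proof}
Unprimed quantities refer to time $s$ and primed ones to time $t$. Sums run over the pairs with $d_{ij}>0$ and $\max(P_{ij},P'_{ij})>0$. For these pairs, \eqref{eq:key} allows us to define the symmetric arrays
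\[
F_{ij}=d_{ij}|P_{ij}-P'_{ij}|,\qquad w_{ij}=\frac{2d_{ij}^2\max(P_{ij},P'_{ij})}{\bar\gamma_{ij}+\bar\gamma'_{ij}} .
\]
We claim that $w_{ij}\le P_{ij}\log(1/P_{ij})+o(1)$ as $t\to s$. Indeed $P'_{ij}\to P_{ij}$ and $d'_{ij}\to d_{ij}$. If $P_{ij}>0$, apply \eqref{eq:key} to both terms of the denominator. If $P_{ij}=0$, apply it to the second term to get $w_{ij}\le2(d_{ij}/d'_{ij})^2P'_{ij}\log(1/P'_{ij})\to0$. Lemma~\ref{lem:edge} now yields
\begin{equation}\label{eq:w}
\max_i\sum_jw_{ij}\le\Lambda+o(1).
\end{equation}
Let $Z^2=\sum_{ij}F_{ij}^2/w_{ij}$. Apply Lemma~\ref{lem:kkt}(iii) at each of the two times, with the other solution as $\Qb$. Adding the two inequalities and using \eqref{eq:kl},
\[
Z^2\le\langle\C-\C',\Pb'-\Pb\rangle\le|t-s|\sum_{ij}F_{ij}\Big(1+\frac{d'_{ij}}{d_{ij}}\Big)(\eps_i+\eps_j)
\le(2+o(1))\,|t-s|\,Z\Big(\sum_{ij}w_{ij}(\eps_i+\eps_j)^2\Big)^{1/2}.
\]
By symmetry and \eqref{eq:w}, the last sum is at most $4(\Lambda+o(1))|\eps|^2$. So $Z\le(4\sqrt\Lambda+o(1))|t-s||\eps|$. Finally, the Cauchy--Schwarz inequality in each row gives $\sum_i(\sum_jF_{ij})^2\le(\Lambda+o(1))Z^2$.
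\end{proof}

We use the standard fact that a continuous curve in a metric space is $L$-Lipschitz if its upper speed is at most $L$ at all but finitely many times.

\emph{Part (a).} Let $\X(t)=(1-t)\X+t\Y$ and $\eps_i=|x_i-y_i|$. Changing first the weights and then the locations, and testing against $1$-Lipschitz functions that vanish at $x_i(s)$, we get
\[
W_1(\nu_i(s),\nu_i(t))\le\sum_jd_{ij}(s)\,|P_{ij}(t)-P_{ij}(s)|+|t-s|\,(\Pb(t)\eps)_i .
\]
The curve $t\mapsto(\nu_i(t))_i$ is thus continuous. Since $\Pb(t)$ is doubly stochastic, $|\Pb(t)\eps|\le|\eps|$. Two points of $\X(t)$ coincide either always or at most once, so Lemma~\ref{lem:speed} applies at all but finitely many times. The speed is then at most $(4\Lambda+1)|\eps|=(9+4\log\xi)\|\X-\Y\|_F$.

\emph{Part (b).} Let $x_i(t)=(x_i\cos t,\ y_i\sin t)\in\R^{p+q}$ for $0\le t\le\pi/2$. Then $d_{ij}(t)^2=d_{ij}^2\cos^2t+d_{ij}'^2\sin^2t$, and the set of coinciding pairs is constant on the open interval. For the other pairs,
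\[
|\dot d_{ij}(t)|=|d_{ij}-d'_{ij}|\,\frac{(d_{ij}\cos t)\sin t+(d'_{ij}\sin t)\cos t}{d_{ij}(t)}\le\eps_i+\eps_j
\]
by Cauchy--Schwarz. For any doubly stochastic $\Qb$, the matrix $(Q_{ij}(\eps_i+\eps_j))$ has $\|\cdot\|_{1,2}$ norm $|\eps+\Qb\eps|\le2|\eps|$. Together with Lemma~\ref{lem:speed}, this shows that the continuous curve $\D(t)\odot\Pb(t)$ has speed at most $(4\Lambda+2)|\eps|$. Writing $\Pb,\Pb'$ for the solutions at the endpoints,
\[
\|\D\odot(\Pb-\Pb')\|_{1,2}\le\|\D\odot\Pb-\D'\odot\Pb'\|_{1,2}+2|\eps|\le\big(\pi(2\Lambda+1)+2\big)|\eps|\le(18+7\log\xi)|\eps| .
\]
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:noise}}

Let $x_i^\circ=(x_i,\sigma_ib_i)\in\R^{p+n}$, where $(b_i)$ is an orthonormal basis of $\R^n$. For $i\ne j$, $(d^\circ_{ij})^2=d_{ij}^2+\sigma_i^2+\sigma_j^2$. On $\mathcal P_\xi$ we have $\langle\Pb,\C^\circ\rangle=\langle\Pb,\C\rangle+2\sum_i\sigma_i^2(1-P_{ii})$, so $\Pb^\circ=\Pse(\X^\circ)$.

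For $i\neq j$, the variable $|y_i-y_j|$ has second moment $(d_{ij}^\circ)^2$. It is a $v$-Lipschitz function of a standard Gaussian vector, with $v=(\sigma_i+\sigma_j)/\sqrt p$. By the Poincar\'e inequality its mean is within $v$ of $d^\circ_{ij}$. By Gaussian concentration it is within $\tau v$ of its mean with probability at least $1-2e^{-\tau^2/2}$. Take $\tau=\sqrt{2\log(n^2/\delta)}$. With probability at least $1-\delta$, Theorem~\ref{thm:main}(b) then applies to $\X^\circ$ and $\Y$ with $\eps_i=(1+\tau)\sigma_i/\sqrt p$. To conclude, note that $d^\circ_{ij}\ge\sigma_i$ for $j\ne i$, and that $\operatorname{TV}(q,q')\le\sum_{j\ne i}|q_j-q'_j|$ for probability vectors. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}

Place $M\ge k$ points at each of $\pm1$, and a point $x_0=t$ near $0$. Let $q_j\propto e^{-\beta C_{0j}}$, with $\beta>0$ chosen so that $\Ent(q)=\log\xi$. For any probability vector $q'$,
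\[
\beta\langle q'-q,\C_{0:}\rangle=\KL(q'|q)+\Ent(q')-\Ent(q),
\]
so $q$ is the unique cheapest row of entropy at least $\log\xi$. Every feasible $\Pb$ costs at least $2\langle\Pb_{0:},\C_{0:}\rangle$. The value $2\langle q,\C_{0:}\rangle$ is attained by taking $P_{0j}=P_{j0}=q_j$, $P_{jl}=(1-q_j)/M$ for $j,l$ in the same cluster, and zero elsewhere. This matrix is feasible, since all entries in the cluster rows are at most $1/M$. Thus row $0$ of $\Pse$ is $q$.

With $\alpha=q_0$, the mean of $\nu_0$ is $b(t)=\alpha t+(1-\alpha)\tanh(2\beta t)$. The parameters $\alpha$ and $\beta$ are smooth in $t$ by the implicit function theorem. At $t=0$, the entropy equation reads $\log\xi=-\log\alpha+\beta(1-\alpha)$. Hence $b'(0)=\alpha+2\log(\alpha\xi)$. Since $(1-\alpha)\log(2M)\le\log\xi$, we have $\alpha\to1$ as $M\to\infty$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:all}}

The argument is a continuous version of the isoperimetric lower bound for random partitions of Euclidean space \cite{charikar}. Let $p$ be the integer part in the statement. We may assume $p\ge1$, so that $\xi\ge180$, and $L=\Lip(\Rb)<\infty$. Put $\rho=\sqrt{20K}$ and let $\Omega\subset\R^p$ be the ball of radius $20\rho$. Let $S$ be a maximal $1$-separated subset of $\Omega$. Comparing volumes, $|S|\le(40\rho+1)^p\le(180\sqrt K)^p\le\xi$.

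Consider the cloud made of $k$ copies of each $s\in S$ and one free point $x\in\Omega$, and let $\nu_x$ be the neighborhood of the free point. Group the copies of each site, add $x$ to the group of its nearest site, and average uniformly within groups. This shows $V\le2$. By \eqref{eq:eff} and Markov's inequality, $\nu_x$ has mass at most $2K/\rho^2=1/10$ at distance more than $\rho$ from $x$. The off-diagonal mass $o$ of the free row satisfies $\log\xi\le\log2+o\log(2\xi^2)$, so $o\ge1/5$.

Let $\varphi_s(y)=(\frac12-|y-s|)_+$ and $f_s(x)=\int\varphi_s\,d\nu_x$. The $\varphi_s$ are positive on disjoint balls, so
\[
\sum_sf_s(x)\le\tfrac12,\qquad\sum_{s:\,|s-x|\le\rho}f_s(x)\ge\tfrac1{20}.
\]
Every signed sum $\sum_s\pm\varphi_s$ is $1$-Lipschitz. Hence $\sum_s|f_s(x)-f_s(x')|\le L|x-x'|$. At almost every $x$ we get $\sum_s|\langle\nabla f_s,g\rangle|\le L|g|$ for all $g\in\R^p$. Averaging over a standard Gaussian $g$ gives $\sum_s|\nabla f_s|\le L\sqrt{\pi p/2}$.

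Let $v$ be the projection of $\R^p$ onto the centered ball of radius $\rho$. Its divergence is $p$ inside that ball and nonnegative outside. The Lipschitz field $u(x)=\sum_sf_s(x)\,v(x-s)$ therefore satisfies
\[
|u|\le\rho/2,\qquad\operatorname{div}u\ge p/20-\rho L\sqrt{\pi p/2}\quad\text{almost everywhere in }\Omega .
\]
By the divergence theorem, the mean of $\operatorname{div}u$ over $\Omega$ is at most $\frac p{20\rho}\cdot\frac\rho2=\frac p{40}$. Thus $L\ge\sqrt p/(40\sqrt{10\pi K})\ge\sqrt{p/K}/225$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:row} and Remark~\ref{rem:sym}}\label{app:row}

\begin{lemma}\label{lem:mass}
Let $q$ be a probability vector on $n$ points with $\Ent(q)\ge\log\xi$. If $1\le|J|<\xi$ and $\Delta_J=\log(\xi/|J|)$, the mass of $q$ outside $J$ is at least $\Delta_J/(2\log(en/\Delta_J))$.
\end{lemma}

\begin{proof}
Call this mass $o$. The binary entropy of $o$ is at most $o\log(e/o)$, so the chain rule gives $\Delta_J\le o\log(en/o)$. The right side increases on $(0,n]$. With $A=\log(en/\Delta_J)\ge1$, its value at $o=\Delta_J/(2A)$ is $\Delta_J(A+\log2A)/(2A)<\Delta_J$.
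\end{proof}

\emph{A homogeneous cloud.} Put $\rho_0=0$, and for $\ell\ge1$ put $\rho_\ell^2=(3/2)^{\ell-1}$ and $N_\ell=(B-1)B^{\ell-1}$. Let $U_T$ be the cloud of the points
\[
x_w=\sum_{\ell=1}^T\Big(\frac{\rho_\ell^2-\rho_{\ell-1}^2}2\Big)^{1/2}b_{(w_\ell,\dots,w_T)},\qquad w\in\{1,\dots,B\}^T,
\]
where the vectors $b$, indexed by words, are orthonormal. We also set $U_0=\{0\}$. Each point of $U_T$ has squared norm $\rho_T^2/2$ and has exactly $N_\ell$ points at distance $\rho_\ell$, for $1\le\ell\le T$. A row-wise rule gives any point with this list of distances the same total mass $\mu_\ell$ at distance $\rho_\ell$.

Let $\mathbf J$ average over the blocks of $B$ points at mutual distance $1$, and let $\kappa=\log\xi/\log B\le1$. By concavity of the entropy, $(1-\kappa)\mathbf I+\kappa\mathbf J\in\mathcal P_\xi$. So $V(U_T)\le n\kappa$, and \eqref{eq:eff} gives
\[
\mu_T\le K\kappa\,(2/3)^{T-1}\le\frac{\log\xi}{8\log n}.
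\]
Since $\xi\ge2$ and $n\ge4$, Lemma~\ref{lem:mass} with $|J|=1$ gives $\sum_{\ell=1}^T\mu_\ell\ge\log\xi/(4\log n)$. We can thus fix $1\le\ell<T$ with $\mu_\ell\ge\log\xi/(8T\log n)$.

\emph{A cloud with a hub at level $\ell$.} Take $B^2-B+1$ copies of $U_{\ell-1}$ in mutually orthogonal subspaces. Translate each along its own new orthogonal direction, so that all these points have squared norm $\rho_{\ell+1}^2/2=\frac34\rho_\ell^2$. Call them \emph{observers}. An observer has $(B^2-B)B^{\ell-1}=N_{\ell+1}$ points in the other copies, all at distance $\rho_{\ell+1}$.

Take two further orthonormal directions $u,v$. Place $N_\ell$ \emph{hub} points at $\frac12\rho_\ell u$. For each $\ell+2\le j\le T$, place $N_j$ points at $(\rho_j^2-\rho_{\ell+1}^2/2)^{1/2}v$. The resulting cloud $\X$ has $n$ points, and every observer has the same list of distances as a point of $U_T$. Each observer therefore gives mass $\mu_\ell$ to the hub.

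Let $\Y$ be the image of $\X$ under the reflection $u\mapsto-u$. Only the hub moves, so $\|\X-\Y\|_F=\rho_\ell\sqrt{N_\ell}$. Distances are unchanged, and so are the weights. The mean of the neighborhood of each observer moves by $\mu_\ell\rho_\ell$, and there are at least $N_{\ell+1}=BN_\ell$ observers. The Lipschitz constant is thus at least $\mu_\ell\sqrt B$, which proves the theorem. For the remark, $\mathbf W$ is also the same on both clouds, and each observer gives the hub a total weight of at least $\mu_\ell/2$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:att} and Theorem~\ref{thm:flow}}

The rows of $\mathcal A(\X)$ are the means of the neighborhoods, so the Lipschitz bound follows from Theorem~\ref{thm:main}(a). Since $\mathbf I+\Pb\succeq0$ on $\mathcal P_\xi$, the function
\[
\Psi(\X)=\|\X\|_F^2-\tfrac14V(\X)=\max_{\Pb\in\mathcal P_\xi}\tfrac12\langle\X,(\mathbf I+\Pb)\X\rangle
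\]
is convex. All maximizers give the same $\Pb\X$, so Danskin's theorem shows that $\nabla\Psi=\X+\mathcal A(\X)$. The residual layer is the gradient of the $(1-\alpha)$-strongly convex function $\frac{1-\alpha}2\|\X\|_F^2+\alpha\Psi$. This proves the corollary.

For the theorem, the vector field is globally Lipschitz, which gives existence and uniqueness. Write $\G=\X-\mathcal A(\X)=\frac14\nabla V$ and $r=r(\X)$. We first show that every cloud satisfies
\begin{equation}\label{eq:pl}
V\le8nr^2,\qquad m\,r\le\sqrt n\,\|\G\|_F .
\end{equation}
The first bound uses the greedy clustering of \cite{aggarwal}. Choose a maximal set of data points at mutual distances greater than $2r$, and assign each point to a nearest one of these centers. Every point is within $2r$ of its center. Every group contains all points within $r$ of its center, hence at least $k$ points. Uniform averaging within groups is thus feasible. Its cost is twice the sum of squared distances to the group means, which is at most $2n(2r)^2$.

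For the second bound, choose $i$ such that at most $k-1$ points lie at distance less than $r$ from $x_i$. Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:far}
\textstyle\sum_{j:\,d_{ij}\ge r}P^{\mathrm{se}}_{ij}\ge m .
\end{equation}
Let $u_j=(x_j-x_i)/d_{ij}$, with $u_j=0$ if $d_{ij}=0$. These are subgradients of the convex function $|\cdot-x_i|$, so $\langle u_j-u_l,x_j-x_l\rangle\ge0$. Keeping only the pairs that contain $i$,
\[
\sqrt n\,\|\G\|_F\ge\sum_j\langle u_j,\G_{j:}\rangle=\frac12\sum_{jl}P^{\mathrm{se}}_{jl}\langle u_j-u_l,x_j-x_l\rangle\ge\sum_jP^{\mathrm{se}}_{ij}d_{ij}\ge m\,r .
\]

By \eqref{eq:pl}, $\|\G\|_F\ge c\sqrt V$ with $c=m/(\sqrt8\,n)$. Along the flow, $\dot V=-4\|\G\|_F^2\le-4c^2V$. While $V>0$ we also have $-\frac d{dt}\sqrt V\ge2c\|\dot\X\|_F$, and if $V=0$ the flow is stationary. The length of the trajectory after time $t$ is therefore at most
\[
\frac{\sqrt{V(\X(t))}}{2c}\le\frac{\sqrt{8n}\;r(\X(0))}{2c}\,e^{-2c^2t},
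\]
which is the stated bound. At the limit $V=0$, so $\G=0$, and $r(\X_\infty)=0$ by \eqref{eq:pl}.

For the regular polygon on the unit circle, $\Pse$ is unique and hence invariant under the dihedral group. So $\G=\omega\X$ for some $\omega$. Then $2n\omega=V\le8nr^2$ with $r\le\pi k/n$. Since $\Pse$ is scale-invariant, the solution is $e^{-\omega t}\X(0)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

We follow the relative-smoothness analysis of mirror descent \cite{bbt,lfn}. The cap keeps the iterates in a region where it applies. Let $\Phi(z)=V-\inf_\Qb\mathcal L(\Qb;z)$ be the duality gap, with $\mathcal L$ from \eqref{eq:lag}. It is convex and nonnegative on $\R_+^{2n}$, and it vanishes at $z^\star=(\gamma^\star,a^\star)$. For positive $z$,
\[
\Phi(z)=V+\sum_{ij}\bar\gamma_{ij}P_{ij}(z)+\sum_i(a_i-h\gamma_i),\qquad\partial_{a_i}\Phi=1-s_i,\qquad\partial_{\gamma_i}\Phi=E_i-h .
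\]
Evaluating $\mathcal L$ at the optimum gives $V=\Gamma\log\xi-\sum_ia_i^\star$. Hence $V\le\Gamma\log\xi$, and the coordinates of $z^\star$ sum to at most $h\Gamma$. Splitting a row according to whether $L_{ij}\le\log n$ gives
\begin{equation}\label{eq:mom}
\sum_jP_{ij}(z)(1+L_{ij})^b\le(s_i+1)N^b\qquad(b=1,2).
\end{equation}

\emph{The cap.} Raising $a_i$ lowers all row sums, so $s_i\le2$ for all $i$ after a cap. During each raise, $\partial_{a_i}\Phi\le-1$ and $\partial_{a_i}\KL(z^\star|z)\le1$. Thus neither $\Phi$ nor $\Phi+\KL(z^\star|\cdot)$ increases.

\emph{The step.} Let it map $z$ to $z'$. By \eqref{eq:mom}, $\|\nabla\Phi(z)\|_\infty\le3N$, so the logarithm of each coordinate changes by at most $3/(14N)$. On the segment $[z,z']$, each $L_{ij}$ is therefore at least $1-1/N$ times its value at $z$. By H\"older's inequality, the row sums on this segment are at most $2n^{1/N}\le6$. At a point $(\gamma,a)$ of the segment, the second derivative of $\Phi$ in a direction $(u,v)$ is
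\[
\sum_{ij}\frac{P_{ij}}{\bar\gamma_{ij}}(\bar v_{ij}-L_{ij}\bar u_{ij})^2
\le2\sum_{ij}P_{ij}\Big(L_{ij}\frac{\bar v_{ij}^2}{\bar a_{ij}}+L_{ij}^2\frac{\bar u_{ij}^2}{\bar\gamma_{ij}}\Big)
\le14N^2\sum_i\Big(\frac{v_i^2}{a_i}+\frac{u_i^2}{\gamma_i}\Big).
\]
Here we used $1/\bar\gamma_{ij}\le L_{ij}/\bar a_{ij}$, the joint convexity of $(v,a)\mapsto v^2/a$, and \eqref{eq:mom}. The right side is $\eta^{-1}$ times the second derivative of $\sum_lz_l\log z_l$. Integrating along the segment,
\[
\Phi(z')\le\Phi(z)+\langle\nabla\Phi(z),z'-z\rangle+\eta^{-1}\KL(z'|z).
\]
Since $\eta\nabla\Phi(z)=\log z-\log z'$, convexity now gives, for every $y\ge0$,
\[
\eta\big(\Phi(z')-\Phi(y)\big)\le\KL(y|z)-\KL(y|z').
\]
Taking $y=z$ shows that $\Phi$ does not increase. Take $y=z^\star$ and sum over the rounds. The caps increase $\KL(z^\star|\cdot)$ by at most $\Phi(z_0)$ in total, where $z_0=\theta\bm1$. So the final iterate satisfies
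\begin{equation}\label{eq:gap}
\eta t\,\Phi(z)\le\KL(z^\star|z_0)+\Phi(z_0)\le\Big(h\Gamma\log\frac{h\Gamma}\theta+2n\theta\Big)+\big(V+n^2\theta\big)\le h\Gamma\Big(2+\log\frac{h\Gamma}\theta\Big).
\end{equation}

\emph{From the gap to the affinity.} Write $\Pb=\Pb(z)$ and $\Qb=\Pse$. Since $V\ge\mathcal L(\Qb;z)$, we have $\Phi(z)\ge\sum_{ij}\bar\gamma_{ij}\kl(Q_{ij}|P_{ij})$. We claim that
\[
L_{ij}(Q_{ij}-P_{ij})^2\le w_{ij}\kl(Q_{ij}|P_{ij}),\qquad w_{ij}=15P_{ij}L_{ij}+Q_{ij}\big(2+\log(1/Q_{ij})\big).
\]
If $Q_{ij}\le e^2P_{ij}$, this follows from \eqref{eq:kl}. Otherwise $\tau=\log(Q_{ij}/P_{ij})>2$, and it follows from $\kl(Q_{ij}|P_{ij})\ge Q_{ij}(\tau-1)$ and $L_{ij}=\tau+\log(1/Q_{ij})$. By \eqref{eq:mom}, $\sum_jw_{ij}\le47N$. Since $d_{ij}^2\le\bar\gamma_{ij}L_{ij}$, the Cauchy--Schwarz inequality in each row gives $\|\D\odot(\Pb-\Qb)\|_{1,2}^2\le47N\,\Phi(z)$. With \eqref{eq:gap}, this proves the theorem.

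\emph{The choice of $\theta$.} By \eqref{eq:far}, $m\,r(\X)^2\le V\le h\Gamma$, so $\theta=m\,r(\X)^2/(hn^2)$ is admissible. Evaluating $\mathcal L(\cdot\,;z^\star)\ge V\ge0$ at the uniform matrix gives $\Gamma\log(n/\xi)\le n\max_{ij}C_{ij}$. This bounds $\log(h\Gamma/\theta)$ as stated. \hfill$\square$

\end{document}
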